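# The Price of Memory in Nonmonotone Conjugate Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Conjugate gradient methods are studied under the max-type nonmonotone Wolfe line search with memory $M$ and the sufficient descent condition. The objective has a Lipschitz gradient and a bounded level set, and need not be convex. The worst case is taken over all such objectives and all acceptable steplengths. For each fixed $M$, the nonnegative PRP, HS and LS methods need $\Theta(\varepsilon^{-p(M)})$ iterations to reach gradient accuracy $\varepsilon$. The exponent is determined for every $M$, and it grows like $3M/4$. For the WYL method the exponent is 3 for every $M$, and for small $\varepsilon$ the constant is of order $2^{3M/2}$, up to a factor $(M+1)^2$. The lower bounds hold in a fixed dimension and under the strong Wolfe condition.

**Key words** conjugate gradient method, nonmonotone line search, global convergence, worst-case complexity

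Let $f:R^n\to R$ have a continuous gradient $g$. A conjugate gradient method for the problem

$$\min\{f(x)\mid x\in R^n\} \tag{1}$$

generates the iterates

$$x_{k+1}=x_k+\alpha_kd_k, \tag{2}$$

$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k, \tag{3}$$

where $g_k=g(x_k)$. Write $f_k=f(x_k)$, $y_k=g_{k+1}-g_k$ and $t_+=\max(t,0)$. The nonnegative Polak-Ribière-Polyak, Hestenes-Stiefel and Liu-Storey formulas are

$$\beta_{k+1}^{PRP+}=\frac{(g_{k+1}^Ty_k)_+}{\|g_k\|^2},\qquad \beta_{k+1}^{HS+}=\frac{(g_{k+1}^Ty_k)_+}{d_k^Ty_k},\qquad \beta_{k+1}^{LS+}=\frac{(g_{k+1}^Ty_k)_+}{-g_k^Td_k}. \tag{4}$$

If $\theta_k$ is the angle between $g_k$ and $g_{k+1}$, the WYL formula [1] can be written as

$$\beta_{k+1}^{WYL}=(1-\cos\theta_k)\beta_{k+1}^{FR},\qquad \beta_{k+1}^{FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2}. \tag{5}$$

Gilbert and Nocedal [2] proved global convergence for methods of this type under a monotone Wolfe line search with sufficient descent. The nonmonotone rule of Grippo, Lampariello and Lucidi [3] compares the new function value with the largest of the last $M+1$ values. Convergence results for conjugate gradient methods with this rule include [4, 5]. Wei, Yang and Qin [6] combined the rule with the WYL formula, proved global convergence and reported good numerical results. Their trial steps are so short that $\|d_k\|/\|g_k\|$ stays bounded.

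These results do not say what the memory costs, or whether there is a reason to pair it with WYL rather than PRP. For gradient-related directions, such as those of [6], nonmonotone backtracking needs $O(\varepsilon^{-2})$ iterations, and the memory affects only the constant [7, 8]. Wolfe steps do not keep the directions (3) uniformly gradient-related. The complexity bounds for conjugate gradient methods in [9] rely on a restart test, and those in [10] on strong convexity.

In this paper we determine the cost of the memory under the nonmonotone Wolfe line search with sufficient descent, for objectives with a Lipschitz gradient and a bounded level set. Define

$$p(0)=3,\qquad p(3)=\frac{17}{4},\qquad p(M)=2+\frac12\left\lceil\frac{3M}{2}\right\rceil\quad(M\ne0,3). \tag{6}$$

For each formula in (4) and each fixed $M$, the worst-case number of iterations is of exact order $\varepsilon^{-p(M)}$. The common choice $M=10$ gives $\varepsilon^{-9.5}$. For WYL the order is $\varepsilon^{-3}$ for every $M$. As far as we know, it has not been shown before that the memory of a line search changes the complexity exponent of a conjugate gradient method.

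## 1 Nonmonotone Wolfe line search

We make two assumptions throughout.

(H1) The level set $\Omega=\{x: f(x)\le f(x_0)\}$ has diameter at most $D$.

(H2) $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in R^n$.

**Nonmonotone Wolfe line search:** given $0<\delta\le\sigma<1$, $c\in(0,1]$ and integers $0\le m(k)\le k$, accept any $\alpha_k>0$ such that

$$f_{k+1}\le\max_{0\le j\le m(k)}f_{k-j}+\delta\alpha_kg_k^Td_k, \tag{7}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{8}$$

$$g_{k+1}^Td_{k+1}\le-c\|g_{k+1}\|^2. \tag{9}$$

The search has *memory $M$* if $m(k)\le M$ for all $k$. The *strong Wolfe condition* is $|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|$. For WYL with $\sigma<1/4$, it implies (9) with a suitable $c$ [11].

**Algorithm 1**

Step 0: Take $x_0\in R^n$, $d_0=-g_0$ and $k=0$.

Step 1: Stop if $g_k=0$.

Step 2: Find $\alpha_k$ satisfying (7)-(9), where $x_{k+1}$ and $d_{k+1}$ are given by (2) and (3).

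Step 3: Increase $k$ by one and return to Step 1.

**Lemma 1.1** For the formulas (4) and for WYL, Step 2 can always be carried out, all iterates lie in $\Omega$, and

$$0\le\beta_{k+1}\le K\frac{\|g_{k+1}\|\,\|y_k\|}{\|g_k\|^2}, \tag{10}$$

where $K$ depends only on $\sigma$ and $c$.

**Proof** By (H1), $f$ is bounded below. Hence there is a smallest $\alpha>0$ with $g(x_k+\alpha d_k)^Td_k=\sigma g_k^Td_k$. It satisfies (7) and (8). It also satisfies (9), because $\beta_{k+1}\ge0$ and $g_{k+1}^Td_k<0$. Induction on (7) gives $x_k\in\Omega$.

By (8) and (9), all denominators in (4) are at least $(1-\sigma)c\|g_k\|^2$, which gives (10). For WYL we can take $K=2$, since $\big\|g_{k+1}-\frac{\|g_{k+1}\|}{\|g_k\|}g_k\big\|\le2\|y_k\|$ as in [6]. ∎

Fix a formula for $\beta_k$ and let $0<\varepsilon\le1$. We denote by $N_M(\varepsilon)$ the supremum of the integers $N$ for which some run with memory $M$, on some function satisfying (H1) and (H2), has

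$$\|g_k\|\ge\varepsilon LD\qquad\text{for }0\le k\le N.$$

The methods and the conditions (7)-(10) are invariant under scaling of $x$ and $f$. In Sections 1 and 2 we therefore take $L=D=1$. Since $\Omega$ contains a minimizer, we have $\|g_k\|\le1$ and $f_0-\min f\le1/2$. Set

$$r_k=\|g_k\|,\qquad s_k=\|x_{k+1}-x_k\|,\qquad u_k=\frac{d_k}{\|d_k\|},$$

$$\rho_k=\frac{\|d_k\|}{r_k},\qquad a_k=\frac1{\rho_k},\qquad V_k=\frac{\|d_k\|}{r_k^2},\qquad \Delta_k=-\delta\alpha_kg_k^Td_k.$$

Thus $\Delta_k$ is the decrease required by (7). We have $\rho_0=1$, and $\rho_k\ge c$ by (9). The symbol $\lesssim$ hides a positive constant depending only on $\delta,\sigma,c,K$. The constant in $\lesssim_M$ may also depend on $M$.

**Lemma 1.2** If (10) holds, then

$$\Delta_k\gtrsim\frac{s_k}{V_k},\qquad \rho_{k+1}\lesssim s_kV_k,\qquad \Delta_k\gtrsim\frac{\rho_{k+1}}{V_k^2}, \tag{11}$$

$$\|u_k-u_{k-1}\|\le2a_k, \tag{12}$$

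$$\sum_{k=i}^{j-1}s_k\le1+2\sum_{k=i+1}^{j-1}a_k\qquad(i<j). \tag{13}$$

**Proof** By (9), $-g_k^Tu_k\ge c/V_k$. This gives the first inequality in (11). By (8) and (H2), $s_k\ge y_k^Tu_k\ge(1-\sigma)c/V_k$. By (3) and (10),

$$\rho_{k+1}\le1+K\|y_k\|V_k. \tag{14}$$

Both terms on the right are $\lesssim s_kV_k$. This proves the second inequality, and the third follows from the first two.

Inequality (12) is due to [2]. Indeed, $u_k=-g_k/\|d_k\|+tu_{k-1}$ with $t\ge0$. The first term has norm $a_k$, so $|1-t|\le a_k$.

Finally, summation by parts gives

$$\sum_{k=i}^{j-1}s_k=u_{j-1}^T(x_j-x_i)-\sum_{k=i+1}^{j-1}(u_k-u_{k-1})^T(x_k-x_i).$$

Now (H1) and (12) yield (13), which is the classical bound for the length of a confined curve by its total curvature. ∎

## 2 Global convergence and iteration bounds

If $r_k\ge\varepsilon$, then (11) and $\ln t\le t-1$ give a constant $C_1\ge1$ such that

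$$\ln\rho_{k+1}-\ln\rho_k\le C_1s_k/\varepsilon-1. \tag{15}$$

We first show that convergence itself does not require bounded memory.

**Theorem 2.1** Assume (H1), (H2), (10) and $k-m(k)\to\infty$. Then Algorithm 1 either stops or satisfies $\liminf_{k\to\infty}\|g_k\|=0$.

**Proof** Otherwise there is $\varepsilon>0$ with $r_k\ge\varepsilon$ for all $k$. Given $j$, let $i\le j$ be the last index with $a_i\ge\varepsilon/(2C_1)$. It exists because $a_0=1$. Summing (15) from $i$ to $j-1$ and using (13), we get $\ln(\rho_j/\rho_i)\le C_1/\varepsilon$.

Hence $\rho_j$ and $V_j$ are bounded, and $\inf_k\Delta_k>0$ by (11). Taking upper limits in (7) gives $\limsup f_k\le\limsup f_k-\inf_k\Delta_k$. This is impossible, since $f_k$ is bounded. ∎

In the rest of this section the memory is $M$, condition (10) holds, and $r_k\ge\varepsilon$ for $0\le k\le N$. The next lemma shows that a long run must turn often. For $0\le k\le N-M-1$, put

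$$B_k=\varepsilon+\sum_{j=k}^{k+M}(s_j+a_{j+1}).$$

**Lemma 2.1** There is a constant $C_2$, independent of $M$, with the following property. Call an index $k\le N-M-1$ *regular* if

$$B_k\le C_2(M+1)a_k. \tag{16}$$

Then

$$\varepsilon N\lesssim M+1+\sum_{k\text{ regular}}a_k. \tag{17}$$

**Proof** Let $T=\sum_{k=0}^Na_k\ge1$. By (13), $\sum_{k<N}s_k\le2T$. Summing (15) gives $\ln c\le2C_1T/\varepsilon-N$, so $\varepsilon N\lesssim T$. Therefore, for a suitable $C_2$,

$$\sum_kB_k\le\varepsilon N+3(M+1)T\le\tfrac12C_2(M+1)T.$$

The indices that violate (16) thus contribute at most $T/2$ to $T$. The indices $k\ge N-M$ contribute at most $(M+1)/c$. This proves (17). ∎

As in [3, 6, 12], we follow the maxima $R_k=\max\{f_j:\max(0,k-M)\le j\le k\}$. They are nonincreasing, because $f_{k+1}\le R_k-\Delta_k$. Put $w_k=R_k-R_{k+M+1}$. Then $\sum_kw_k\le(M+1)/2$. By (17), for $0<\omega\le1$,

$$w_k\gtrsim\omega a_k\ \text{ for all regular }k\quad\Longrightarrow\quad N\lesssim\frac{M+1}{\omega\varepsilon}. \tag{18}$$

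The usual estimate $w_k\ge\min_{k\le i\le k+M}\Delta_i$ is too weak for our purpose. It ignores that an iterate well below $R_k$ needs a long step to climb back.

**Lemma 2.2** Fix $k\le N-M-1$ and put $h_j=R_k-f_j$. For $k\le j\le k+M$,

$$h_{j+1}\ge\Delta_j,\qquad h_j-h_{j+1}\le s_j^2/2. \tag{19}$$

Moreover, there is $i\in[k,k+M]$ with $\Delta_i\le2w_k$ such that either $i=k$, or

$$Ms_i^2\ge h_{l+1}\ge\Delta_l\qquad\text{for some }l\in[k,i-1]. \tag{20}$$

**Proof** The first inequality in (19) follows from $R_j\le R_k$. The second follows from (H2) and $g_j^Td_j<0$.

Choose $t\in[k+1,k+M+1]$ with $h_t=w_k$. If $h_{k+1}\le2w_k$, take $i=k$. Otherwise let $l+1$ be the last index before $t$ with $h_{l+1}>2w_k$. By (19),

$$\sum_{j=l+1}^{t-1}s_j^2\ge2(h_{l+1}-w_k)\ge h_{l+1}.$$

The sum has at most $M$ terms, so some $i\in[l+1,t-1]$ satisfies (20). By the choice of $l$, $\Delta_i\le h_{i+1}\le2w_k$. ∎

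If $k$ is regular, then $\rho_{i+1}\gtrsim\rho_k/(M+1)$. Hence (11) gives, for the index $i$ of Lemma 2.2,

$$w_k\gtrsim\frac{\rho_k}{(M+1)V_i^2}. \tag{21}$$

In particular, $w_k\gtrsim\varepsilon^2a_k/(M+1)$ when $i=k$. When $i>k$, (11) and (20) also give

$$\sqrt M\,w_k\gtrsim\frac{\sqrt{h_{l+1}}}{V_i}\ge\frac{\sqrt{\Delta_l}}{V_i}\gtrsim\frac{\sqrt{\rho_{l+1}}}{V_lV_i}. \tag{22}$$

**Theorem 2.2** Under (H1) and (H2), every formula satisfying (10) has $N_M(\varepsilon)\lesssim_M\varepsilon^{-p(M)}$.

**Proof** By (18), it suffices to show that $w_k\gtrsim_M\varepsilon^{p(M)-1}a_k$ for every regular $k$.

From (14) and $\|y_j\|\le r_j+r_{j+1}$ we get $\rho_{j+1}\lesssim\rho_j\max(1,r_{j+1}/r_j)$. Hence

$$V_j\le\rho_j/\varepsilon,\qquad V_{j+1}\lesssim\rho_j/\varepsilon. \tag{23}$$

For $M\le1$, (21) and (23) finish the proof. Let $M\ge2$.

The product $\max(1,r_{j+1}/r_j)\max(1,r_{j+2}/r_{j+1})$ equals one of $1$, $r_{j+1}/r_j$, $r_{j+2}/r_{j+1}$ and $r_{j+2}/r_j$. Therefore

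$$\rho_{j+2}\lesssim\frac{\rho_j}{\varepsilon}\min(1,\ \varepsilon+s_j+s_{j+1}). \tag{24}$$

Put $\lambda(t)=\lfloor t/2\rfloor+1$. By (23) and (24),

$$V_{j+t}\lesssim_M\rho_j\,\varepsilon^{-\lambda(t)}\qquad(0\le t\le M). \tag{25}$$

For regular $k$, (16) and (24) give $\rho_k\lesssim_M1/\varepsilon$ and $\rho_{k+2}\lesssim_M1/\varepsilon$. Applying (23) with $j=k$ and (25) with $j=k+2$, we obtain

$$V_i\lesssim_M\varepsilon^{-\lambda(M)}\qquad(k\le i\le k+M). \tag{26}$$

Now take any pair $k\le l<i\le k+M$. Bound $V_l$ by (25) with $j=k$. Bound $V_i$ by the geometric mean of (26) and of (25) with $j=l+1$. The last inequality in (22) holds for every such pair, and it gives

$$\frac{\sqrt{\Delta_l}}{V_i}\gtrsim_M a_k\,\varepsilon^{\lambda(l-k)+\frac12\lambda(i-l-1)+\frac12\lambda(M)}. \tag{27}$$

Since $(l-k)+(i-l-1)\le M-1$, the exponent is at most

$$\left\lfloor\frac{M-1}2\right\rfloor+\frac12\left\lfloor\frac M2\right\rfloor+2.$$

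For $M\ne3$ this number equals $p(M)-1$. Take $i$ and $l$ from Lemma 2.2. The claim follows from (21) if $i=k$, and from (22) and (27) otherwise.

Let $M=3$. The case $i=k$ is unchanged. If $l\le k+1$, the exponent in (27) is at most 3, which suffices. The remaining case is $l=k+2$, $i=k+3$, where $w_k\gtrsim\sqrt{h_{k+3}}/V_{k+3}$.

If $h_{k+3}\ge h_{k+2}/2$, then $h_{k+3}\ge\Delta_{k+1}/2$, and we apply (27) to the pair $(k+1,k+3)$. Otherwise (19) gives $s_{k+2}^2\ge h_{k+2}\ge\Delta_{k+1}$, so $h_{k+3}\ge\Delta_{k+2}\gtrsim\sqrt{\Delta_{k+1}}/V_{k+2}$. By (11) and (23),

$$w_k\gtrsim\frac{\Delta_{k+1}^{1/4}}{V_{k+2}^{1/2}V_{k+3}}\gtrsim\left(\rho_{k+2}\varepsilon^2a_k^2\right)^{1/4}\left(\frac{\varepsilon}{\rho_{k+2}}\right)^{3/2}=\frac{\varepsilon^2a_k^{1/2}}{\rho_{k+2}^{5/4}}\gtrsim\varepsilon^{13/4}a_k.$$

The last step uses $\rho_{k+2}\lesssim1/\varepsilon$ and $a_k\le1/c$. ∎

**Theorem 2.3** Under (H1) and (H2), the WYL method has

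$$N_M(\varepsilon)\lesssim(M+1)^2\,2^{3M/2}\varepsilon^{-3}.$$

**Proof** Put $\gamma_j=1-\cos\theta_j\le2$. By (3) and (5), $V_{j+1}\le1/r_{j+1}+\gamma_jV_j$. Also $s_j^2\ge\|y_j\|^2\ge2r_jr_{j+1}\gamma_j$. Consequently

$$V_{j+t}\lesssim\frac{2^t\rho_j}{\varepsilon},\qquad \rho_{j+1}\le1+\frac{s_j^2V_j}{2\varepsilon}. \tag{28}$$

Let $k$ be regular and take $i$ from Lemma 2.2. By (18), it suffices to prove

$$w_k\gtrsim\frac{2^{-3M/2}\varepsilon^2a_k}{M+1}. \tag{29}$$

For $i=k$ this follows from (21). Let $i>k$.

If $\rho_{i+1}\ge2$, then (28) gives $s_i^2\ge\varepsilon\rho_{i+1}/V_i$. Hence

$$w_k\gtrsim\frac{s_i}{V_i}\ge\frac{(\varepsilon\rho_{i+1})^{1/2}}{V_i^{3/2}}\gtrsim\left(\frac{\varepsilon\rho_k}{M+1}\right)^{1/2}\left(\frac{\varepsilon}{2^M\rho_k}\right)^{3/2},$$

which implies (29).

If $\rho_{i+1}<2$, then $a_k\gtrsim1/(M+1)$ by (16). By (28),

$$V_l\lesssim\frac{2^{l-k}\rho_k}{\varepsilon},\qquad V_i\lesssim\frac{(2^{i-l-1}\rho_{l+1})^{1/2}(2^M\rho_k)^{1/2}}{\varepsilon}.$$

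Substitution in (22) gives $\sqrt M\,w_k\gtrsim2^{-3M/2}\varepsilon^2a_k^{3/2}$, and (29) follows again. ∎

The same lemmas give two ways to avoid an exponential dependence on the memory.

**Corollary 2.1** Assume (H1) and (H2).

(a) The hybrid formula $\beta_k=\min(\beta_k^{PRP+},\beta_k^{FR})$ of [13] has $N_M(\varepsilon)\lesssim(M+1)^4\varepsilon^{-3}$.

(b) Replace the maximum in (7) by an average of the type used in [14], namely $W_0=f_0$ and $W_{k+1}=(1-\kappa_k)W_k+\kappa_kf_{k+1}$ with $0<\kappa\le\kappa_k\le1$. Then every formula satisfying (10) reaches $\|g_k\|<\varepsilon LD$ in $O(\kappa^{-1}\varepsilon^{-3})$ iterations.

**Proof** (a) Condition (10) holds and $V_{j+1}\le V_j+1/\varepsilon$. Thus $V_i\lesssim(M+1)\rho_k/\varepsilon$ in (21), and (18) applies with $\omega=\varepsilon^2/(M+1)^3$.

(b) We have $f_{k+1}\le W_k$ and $\min f\le W_{k+1}\le W_k-\kappa\Delta_k$. Hence $x_k\in\Omega$ and $\sum_k\Delta_k\le1/(2\kappa)$. Lemmas 1.2 and 2.1 use (7) only through $x_k\in\Omega$, so we may apply them with $M=0$. For regular $k$, (11) gives $\Delta_k\gtrsim\varepsilon^2a_k$. Now use (17). ∎

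## 3 Worst-case examples

We now show that the exponents in Theorems 2.2 and 2.3 are attained. As in [15], we prescribe points, gradients and values first and interpolate them afterwards.

The basic piece is an almost straight run of at least $1/\varepsilon$ steps. It ends with a restart and lowers $f$ by only $O(\eta)$, where

$$\eta=\varepsilon^{p(M)-1}\ \text{ for the formulas (4)},\qquad \eta=2^{-3M/2}\varepsilon^2\ \text{ for WYL}.$$

In this section, for the formulas (4), all constants may depend on $M$, and $\varepsilon$ is sufficiently small depending on $M$. For WYL, the constants do not depend on $M$, and $(M+1)^2\varepsilon$ is sufficiently small. Let $e_1,\dots,e_4$ be the standard basis of $R^4$, and let $E=\mathrm{span}(e_1,e_2,e_3)$.

**Lemma 3.1** There are an integer $P\ge1/\varepsilon$ and data $(x_k,g_k,f_k)\in R^4\times R^4\times R$, $0\le k\le P$, with $x_0=0$ and the following properties.

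(i) Relations (2), (3) and (7) hold with $\alpha_k>0$ and $m(k)=\min(k,M)$, and so does the strong Wolfe condition. Moreover $g_k^Td_k=-r_k^2$ and $\varepsilon\le r_k\le1$.

(ii) $g_0=-\varepsilon e_1$, $g_P=-\varepsilon e_4$ and $\beta_P=0$. Also $x_k\in E$ for $k<P$, and $e_4^Tx_P>0$.

(iii) $\|u_k-e_1\|\le1/10$ for $k<P$, and the length $\ell=\sum_{k<P}s_k$ satisfies $1\le\ell\lesssim1$.

(iv) $0\le f_0-f_P\lesssim\eta$, and for $k<P$,

$$s_k^2\ge\eta,\qquad \|y_k\|\lesssim s_k,\qquad |f_{k+1}-f_k-g_k^T(x_{k+1}-x_k)|\lesssim s_k^2.$$

**Proof** The directions depend only on the gradients, so the gradients and the lengths $s_k$ can be chosen separately. Put $B=\max(480,1/\sigma)$ and $\mu=B\varepsilon$.

*Values.* Some indices will be *marked*. These include $0$ and $P$, and consecutive marked indices differ by at most $M+1$. Let $t(k)$ be the last marked index not exceeding $k$, and define

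$$f_0=0,\qquad f_{k+1}=f_{t(k)}-\delta s_k/V_k.$$

When $g_k^Td_k=-r_k^2$, we have $g_k^T(x_{k+1}-x_k)=-s_k/V_k$, so (7) holds. The assertions about values in (iv) then follow from

$$\frac1{V_k}\lesssim s_k\ \text{ for all }k<P,\qquad \frac{s_{k-1}}{V_{k-1}}\lesssim s_k^2\ \text{ for unmarked }k,\qquad \sum_{k+1\text{ marked}}\frac{s_k}{V_k}\lesssim\eta. \tag{30}$$

*Moves.* Suppose that $g_k,d_k\in E$ and $g_k^Td_k=-r_k^2$. Choose an orthonormal basis $u_k,v_k,v_k'$ of $E$ with

$$g_k=-u_k/V_k+r_k\chi_kv_k,\qquad \chi_k=(1-\rho_k^{-2})^{1/2}.$$

Then $\|g_k-r_kv_k\|\le2/V_k$. The *move* $(r,\varphi)$ sets

$$g_{k+1}=r(v_k\cos\varphi+v_k'\sin\varphi).$$

It gives $g_{k+1}^Td_k=0$ and $g_{k+1}^Td_{k+1}=-r^2$, and the three formulas (4) coincide. By orthogonality, $V_{k+1}\ge\gamma_kV_k$, where

$$\gamma_k=\Big(1-\frac{r_k}{r}\chi_k\cos\varphi\Big)_+\ \text{ for (4)},\qquad \gamma_k=1-\chi_k\cos\varphi\ \text{ for WYL}. \tag{31}$$

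We call the move $(r,\pi)$ a *flip to $r$*. A flip never decreases $V_k$. If $r=r_k$, then for all four formulas a flip gives $\rho_{k+1}\ge\rho_k+(\rho_k^2-1)^{1/2}$, and hence

$$\rho_{k+1}-1\ge2(\rho_k-1). \tag{32}$$

The run starts from $g_0=-\varepsilon e_1$, so $V_0=1/\varepsilon$. It consists of a head and a tail. The head will end at a marked index $t$ with

$$r_t\le2\mu,\qquad V_t\ge1/\varepsilon,\qquad V_t\gtrsim\varepsilon/\eta,\qquad \sum_{k=1}^ta_k\le16/B. \tag{33}$$

For (4) with $M\le1$, and for WYL with $M\le2$, the head is empty and $t=0$.

*The head for (4), $M\ge2$.* Let $J=\lfloor M/2\rfloor$. A *pump* is a flip to $1$ followed by a flip to $\mu$, both with steps of length 1. If it starts with $V_k\ge2$, then $\rho_{k+1}\ge2$, and (31) gives

$$V_{k+1}\ge V_k,\qquad V_{k+2}\ge V_k/(2\mu).$$

Define

$$s'=\max(\varepsilon,\varepsilon^{J/2}),\qquad s''=\begin{cases}\varepsilon^{J/2},&M\text{ even},\\ (s'\varepsilon^{J+1})^{1/2},&M\text{ odd}.\end{cases}$$

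By (6), $\eta=s''\varepsilon^{J+1}$ in every case. In particular, $M=3$ gives $s''=\varepsilon^{5/4}$ and $\eta=\varepsilon^{13/4}$. We also have

$$s''\ge\varepsilon^{1+J/2},\qquad s'\varepsilon^J\le\min\big(s'',(s'')^2/\varepsilon\big). \tag{34}$$

First make $J$ pumps, so that $V_{2J-1}\gtrsim\varepsilon^{-J}$ and $V_{2J}\gtrsim\varepsilon^{-J-1}$. If $M$ is odd, add a flip to $\mu$ with length $s'$. We have now reached the index $M$, with $V_M\gtrsim\varepsilon^{-J-1}$. Make the move $(\mu+\min(s'',\varepsilon),0)$ with length $s''$, and mark the index $M+1$. For this step,

$$(s'')^2\ge\eta,\qquad 1/V_M\lesssim s'',\qquad \|y_M\|\le s''+2/V_M\lesssim s'',\qquad s''/V_M\lesssim\eta.$$

By (31) and (34),

$$V_{M+1}\gtrsim\varepsilon^{-J-1}\min(1,s''/\varepsilon)\ge\varepsilon^{-1-J/2}.$$

Next make $J$ more pumps and one flip to $\mu$ with length $s'$. Mark the resulting index $t=M+2J+2$. By (34),

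$$V_t\ge V_{t-1}\gtrsim\varepsilon^{-2J-1}\min(1,s''/\varepsilon)\ge s'/\eta.$$

Thus the head contributes $O(\eta)$ to the sum in (30). All its steps with $k\ne M$ satisfy $s_k\ge\varepsilon$, $V_k\ge1/\varepsilon$ and $\|y_k\|\lesssim s_k$.

The second condition in (30) is immediate when $s_k=1$. Directly after either group of pumps we have $s_{k-1}/V_{k-1}\lesssim\varepsilon^J\le s_k^2$. For odd $M$ and $k=M$ we have $s_{k-1}/V_{k-1}\lesssim s'\varepsilon^{J+1}=s_k^2$.

Finally, $\rho_k\gtrsim\varepsilon^{-1/2}$ for $1\le k\le t$. Hence (33) holds for small $\varepsilon$. The head has length at most $t\lesssim1$.

*The head for WYL, $M\ge3$.* Repeat the following block $2M$ times. Make $M$ flips to $\mu$ with length $\varepsilon$. Then make the move $(\mu,\varphi)$, where $1-\cos\varphi=2^{3-M}$, with length $2^{-M/2}\varepsilon$, and mark the new index.

The last move has $\gamma_k\ge2^{3-M}$, because $\cos\varphi\ge0$. Starting from $\rho_1\ge B$ and using (32), induction gives $\rho_{i(M+1)}\ge2^iB$ for $1\le i\le2M$, and

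$$V_{i(M+1)+j}\ge\frac{2^{i+j}}{4\varepsilon}\qquad(0\le i<2M,\ 0\le j\le M). \tag{35}$$

This yields the first two conditions in (30). The head contributes at most $4\varepsilon^22^{-3M/2}\sum_i2^{-i}\le8\eta$ to the sum in (30).

For the last move of a block, $\|y_k\|\le4\cdot2^{-M/2}\mu+2/V_k\lesssim s_k$ and $s_k^2\ge\eta$. The bounds $\|y_k\|\lesssim s_k$ and $s_k^2\ge\eta$ are clear for the flips. At $t=2M(M+1)$ we have $V_t\ge4^M/\varepsilon$, which with (35) gives (33). The head has length at most $2M(M+1)\varepsilon\lesssim1$.

*The tail.* Here all steps have length $\varepsilon$ and all indices are marked. Make $\lceil1/\varepsilon\rceil$ flips to $\mu$. Then finish with two steps for which

$$g_{P-1}=-\mu e_4,\qquad g_P=-\varepsilon e_4.$$

The vector $g_{P-1}$ is orthogonal to $E$. Hence $g_{P-1}^Td_{P-2}=0$, $\beta_{P-1}=\beta_{P-1}^{FR}$ and $V_{P-1}\ge V_{P-2}$. Since $g_P=g_{P-1}/B$, the last step satisfies the strong Wolfe condition, and all four formulas give $\beta_P=0$. This proves (i) and (ii).

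By (32) and $\mu V_t\ge B$, we have $V_{t+j}\ge2^{j-3}V_t$ for $1\le j\le P-1-t$. The tail therefore contributes $O(\varepsilon/V_t)=O(\eta)$ to the sum in (30). Its steps satisfy $1/V_k\lesssim\varepsilon$ and $\|y_k\|\lesssim\varepsilon$, so (iv) holds.

The same bound and (33) give $\sum_{k=1}^{P-1}a_k\le24/B$. By (12), $\|u_k-e_1\|\le48/B\le1/10$ for $k<P$. The tail has length between 1 and 4, so (iii) holds. ∎

We shall join about $1/\eta$ copies of this run inside a bounded set. Four copies nearly close up into a square, and successive squares are separated by a slow drift along a fractal curve. This use of a fractal curve goes back to Whitney's function that is not constant on an arc of critical points [16]. We need two published results.

**Extension theorem** (Whitney [17], Glaeser [18]). Let finitely many data $(x_k,g_k,f_k)$ in dimension $n$ satisfy, for all $k,k'$,

$$\|g_{k'}-g_k\|\le H\|x_{k'}-x_k\|,\qquad |f_{k'}-f_k-g_k^T(x_{k'}-x_k)|\le H\|x_{k'}-x_k\|^2. \tag{36}$$

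Then there is $F:R^n\to R$ with $F(x_k)=f_k$ and $\nabla F(x_k)=g_k$, whose gradient is Lipschitz with constant at most $C(n)H$.

**Embedding theorem** (Assouad [19]). There are an integer $n_1$, a constant $c_0>0$ and a map $\zeta:R\to R^{n_1}$ such that $c_0|t-t'|^{1/2}\le\|\zeta(t)-\zeta(t')\|\le|t-t'|^{1/2}$ for all $t,t'$.

**Lemma 3.2** There are points $z_j\in R^{n_1+2}$, $j\in\mathbb Z$, and an absolute constant $c_1>0$ such that $z_j(\theta)=(1-\theta)z_j+\theta z_{j+1}$ satisfies

$$c_1|q|^{1/2}\le\|z_{j+q}(\theta)-z_j(\theta)\|\le|q|^{1/2}\qquad(j,q\in\mathbb Z,\ 0\le\theta\le1).$$

**Proof** Take an integer $Q\ge4$ with $c_0\sqrt Q\ge4$, and set

$$z_j=\tfrac13\big(\zeta(j),\ \cos(2\pi j/Q),\ \sin(2\pi j/Q)\big).$$

The upper bound holds for $\theta=0$ and $\theta=1$, and hence for all $\theta$ by convexity. If $|q|\ge Q$, the first component of the difference has norm at least $(c_0|q|^{1/2}-2)/3\ge c_0|q|^{1/2}/6$. If $0<|q|<Q$, the last two components together have norm at least $\frac23\sin(\pi/Q)\cos(\pi/Q)$. ∎

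**Theorem 3.1** Let $0<\delta\le\sigma<1$ and $0<c\le1$.

(a) For each formula in (4), each $M\ge0$ and all $\varepsilon$ sufficiently small depending on $M$, we have $N_M(\varepsilon)\gtrsim_M\varepsilon^{-p(M)}$.

(b) There is $\varepsilon_0>0$, independent of $M$, such that the WYL method has $N_M(\varepsilon)\gtrsim2^{3M/2}\varepsilon^{-3}$ whenever $\varepsilon\le\varepsilon_0/(M+1)^2$.

The examples have the fixed dimension $n_1+6$, use $m(k)=\min(k,M)$, and satisfy the strong Wolfe condition.

**Proof** Denote the data of Lemma 3.1 by $(\bar x_k,\bar g_k,\bar f_k)$. Write

$$\bar x_P=A_1e_1+A_4e_4+x^\perp,\qquad x^\perp\in\mathrm{span}(e_2,e_3),\qquad A=A_1+A_4.$$

By (ii) and (iii), $A_4>0$, $0\le e_1^T\bar x_k\le A_1$ and $0.9\le A\lesssim1$.

*Joining the copies.* We work in $R^4\oplus R^{n_1+2}$. Put $\tau=\sqrt\eta$ and $b_j=(1-\tau^2\|z_{j+1}-z_j\|^2)^{1/2}$. For $j\in\mathbb Z$, define the unit vectors

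$$\xi_{4j}=b_je_1+\tau(z_{j+1}-z_j),\qquad \xi_{4j+1}=e_4,$$

$$\xi_{4j+2}=-b_je_1+\tau(z_{j+1}-z_j),\qquad \xi_{4j+3}=-e_4.$$

Let $U_i$ be the linear isometry that sends $e_1,e_2,e_3,e_4$ to $\xi_i,(-1)^ie_2,(-1)^ie_3,\xi_{i+1}$. Define points $o_i$, $i\in\mathbb Z$, by $o_0=2A\tau z_0$ and $o_{i+1}=o_i+A\xi_i+(-1)^ix^\perp$. For $0\le k\le P$, set

$$x_{iP+k}=o_i+A_4\xi_i+U_i\bar x_k,\qquad g_{iP+k}=U_i\bar g_k,\qquad f_{iP+k}=\bar f_k-i(\bar f_0-\bar f_P).$$

The two definitions at each multiple of $P$ agree. Each copy ends with $\beta=0$, so the next one starts along the negative gradient, as required. Thus the data with nonnegative indices satisfy (2), (3), (7), (9) and the strong Wolfe condition.

If $\tau$ is replaced by 0, the points form a closed polygon in $R^4$ with period $4P$. It has four sides of length $\ell$, whose step directions lie within $1/10$ of $e_1,e_4,-e_1,-e_4$ respectively.

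The endpoints of any arc of this polygon of length $\ell'\le2\ell$ are at least $0.4\ell'$ apart. Indeed, if the arc lies in two adjacent sides, projection on the bisector of their directions gives at least $0.6\ell'$. Otherwise the arc contains one whole side, and the rest lies in the two neighbouring sides. Projection on the direction of that side gives at least $0.9\ell-0.1\ell\ge0.4\ell'$.

For $\tau=\sqrt\eta$ we have $o_{4j}=2A\tau z_j$. The definitions then give the following facts.

- The $R^4$-component of $x_k$ is within $O(\tau^2)$ of the corresponding vertex of the closed polygon.
- The vector $g_k$ is within $O(\tau)$ of its value for $\tau=0$. That value lies in $R^4$ and has period $4P$.
- If $4Pj\le k<4P(j+1)$, the other component of $x_k$ is $2A\tau z_j(\theta)$, where $\theta\in[0,1]$ depends only on $k$ modulo $4P$.

*Verification of (36).* Let $\Gamma(k,k')=f_{k'}-f_k-g_k^T(x_{k'}-x_k)$. For any three indices,

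$$\Gamma(k,k')=\Gamma(k,k'')+\Gamma(k'',k')+(g_{k''}-g_k)^T(x_{k'}-x_{k''}). \tag{37}$$

Let $\ell(k,k')$ be the total length of the steps between $k$ and $k'$. By (iv) and repeated use of (37), for either order of the indices,

$$\|g_{k'}-g_k\|\lesssim\ell(k,k'),\qquad |\Gamma(k,k')|\lesssim\ell(k,k')^2. \tag{38}$$

Next let $k'=k+4Pq$ with $q\ne0$. Then $|f_{k'}-f_k|\lesssim\tau^2|q|$. The three facts above and Lemma 3.2 give

$$\tau|q|^{1/2}\lesssim\|x_{k'}-x_k\|\lesssim\tau|q|^{1/2},\qquad \|g_{k'}-g_k\|\lesssim\tau,\qquad |\Gamma(k,k')|\lesssim\tau^2|q|. \tag{39}$$

So (36) holds for such pairs with $H\lesssim1$.

For any other pair of distinct indices, choose $k''\equiv k'$ modulo $4P$ with $\ell(k,k'')\le2\ell$. Then $k''\ne k$, so $\ell(k,k'')\ge\tau$ by (iv). Comparison with the closed polygon gives, for small $\tau$,

$$\|x_{k'}-x_k\|\ge0.4\,\ell(k,k'')-O(\tau^2)\ge0.2\,\ell(k,k'').$$

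Hence both $\ell(k,k'')$ and $\|x_{k'}-x_{k''}\|$ are $\lesssim\|x_{k'}-x_k\|$. Apply (38) to $(k,k'')$, apply (39) to $(k'',k')$ if these indices differ, and combine the bounds by (37). This proves (36) for all pairs with $H\lesssim1$.

*The function.* Keep the indices $0\le k\le N$, where $N=4P\lceil1/\eta\rceil$, and translate so that $x_0=0$. By Lemma 3.2, these points lie in a ball $\|x\|\le D_1$ with $1\le D_1\lesssim1$. Let $F$ be given by the extension theorem, with gradient Lipschitz constant $L_1\lesssim1$, and set

$$f(x)=F(x)+(2L_1+4)(\|x\|-D_1)_+^2.$$

This function interpolates the data and satisfies (H2) with $L=5L_1+8$. For $\|x\|>2D_1$,

$$f(x)-f_0\ge-\|x\|-\frac{L_1}{2}\|x\|^2+\Big(\frac{L_1}{2}+1\Big)\|x\|^2>0.$$

So (H1) holds with $D=4D_1$. The constants $L$ and $D$ can be fixed independently of $\varepsilon$, and for WYL also independently of $M$.

Since $r_k\ge\varepsilon$ for all $k\le N$, we obtain $N_M(\varepsilon/(LD))\ge N\ge1/(\varepsilon\eta)$. Replacing $\varepsilon$ by $LD\varepsilon$ proves (a) and (b). ∎

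Table 1 lists the exact exponents given by Theorems 2.2, 2.3 and 3.1.

**Table 1 Exponent of $1/\varepsilon$ in the worst-case number of iterations**

| Memory $M$ | 0 | 1 | 2 | 3 | 4 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|---|---|
| PRP+, HS+, LS+ | 3 | 3 | 3.5 | 4.25 | 5 | 6 | 9.5 | 17 |
| WYL | 3 | 3 | 3 | 3 | 3 | 3 | 3 | 3 |

## 4 Conclusion

Under (H1), (H2) and the line search (7)-(9), the nonnegative PRP, HS and LS methods converge for every fixed memory, but their complexity exponent grows linearly with it. The reason is that a sharp fall of the gradient norm can multiply $\|d_k\|/\|g_k\|^2$ by a factor of order $1/\varepsilon$, after which (7) requires almost no decrease. The WYL formula limits the corresponding factor to 2, so the memory enters only its constant. For every $M\ge2$, WYL therefore has a strictly better worst-case order, which supports its use with a nonmonotone rule. The hybrid formula and the averaged rule of Corollary 2.1 also keep the order $O(\varepsilon^{-3})$.

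The lower bounds concern the acceptance conditions. A particular way of generating trial steps, such as the short steps of [6], may avoid the runs constructed here. For WYL, a factor $(M+1)^2$ remains between our upper and lower bounds.
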